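# Exact LP Models for Convex and for Subadditive Unsplittable Flow Problems with Few Commodities and Bounded Marginal Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with unsplittable multicommodity flows with piecewise linear costs. Fortz, Gouveia and Joyce-Moniz proved that, for convex costs and one commodity, the linear relaxation of their strong model solves the problem. We obtain an exact linear program of polynomial size for every fixed number of commodities, in arbitrary directed graphs and with arbitrary demands. We assume that every usable arc can carry the total demand, and that its marginal cost grows by at most a fixed factor with the load. Both assumptions hold automatically for one commodity. For convex costs, our model extends the strong model, and the problem is $\mathcal{NP}$-hard if either the number of commodities or the growth factor is unbounded. We also give an exact model, under the same assumptions, for nondecreasing subadditive costs. It covers all uncapacitated nondecreasing concave costs, fixed charges included. Finally, for two classes of costs with unbounded marginal growth, we obtain models that are exact up to a factor $1+\varepsilon$.

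*Keywords:* Networks, Unsplittable flows, Extended formulations, Linear programming, Combinatorial optimization

## 1. Introduction

In this paper, we ask when an unsplittable multicommodity flow problem with piecewise linear costs can be solved by a linear program (LP) of polynomial size. Fortz, Gouveia and Joyce-Moniz [1] proposed a mixed-integer formulation for convex costs, the Strong Model (SM). Their Theorem 5 states that its LP relaxation solves the problem when there is one commodity. SM itself can have a gap with two commodities, but we show that it can be extended so as to close this gap. We treat convex costs first, and non-convex costs afterwards.

We first define the problem. We are given a loopless directed graph $G=(V,A)$ and a set $K$ of $\kappa$ commodities, and we put $n=|V|+|A|+\kappa$. Commodity $k$ has an origin $o_k$, a destination $d_k\ne o_k$ and a demand $\rho_k>0$. We write $\rho(T)=\sum_{k\in T}\rho_k$ and $\rho_{\min}=\min_k\rho_k$.

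Arc $a$ has a nondecreasing piecewise linear cost function $g_a$ with $g_a(0)=0$. On segment $s\in S_a$, between the breakpoints $b_a^{s-1}$ and $b_a^s$, it equals $f_a^s+c_a^sl$. The last breakpoint, possibly infinite, is the capacity. All data are rational.

A *routing* consists of an $o_k$–$d_k$ path $P_k$ for each $k$. If $T_a$ is the set of commodities that use $a$, its cost is $\sum_a g_a(\rho(T_a))$. We assume that a routing exists and denote the minimum cost by $g^*$. As in [1], the problem with continuous convex costs is called the PUMF problem.

Arcs of capacity below $\rho_{\min}$ are useless and are deleted. **We assume throughout that every remaining arc can carry the load $\rho(K)$.** For $k\notin T$, the marginal cost of $k$ on top of $T$ is
$$m_a(k\mid T)=\frac{g_a(\rho(T)+\rho_k)-g_a(\rho(T))}{\rho_k}.$$
For $R\geq1$, an instance has *marginal growth at most $R$* if, on every arc,
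$$m_a(i\mid T')\le R\,m_a(k\mid T)\qquad\text{whenever } k\notin T,\ i\notin T',\ \rho(T)+\rho_k\le\rho(T'). \tag{1}$$

Condition (1) holds if each $g_a$ is continuous at positive loads and none of its slopes exceeds $R$ times an earlier one. The function of Fortz and Thorup [2], used in the experiments of [1], penalizes overloads without forbidding them, and satisfies (1) with $R=5000$ for all demands. Concave functions satisfy it with $R=1$, and so does every instance with one commodity.

For fixed $\kappa$ and $R$, we construct in polynomial time an LP with integer vertices that solves the problem in each of two cases.

- If all costs are convex, the LP extends SM and has size $n^{O(\kappa^6R\log^2(2\kappa R))}$ (Theorem 7). The exponent is nearly linear in $R$, which is optimal up to logarithmic factors under the Exponential Time Hypothesis.
- If all costs are subadditive, the LP has size $n^{O(\kappa^2R)}$, and its constraints depend on neither the costs nor the demands (Theorem 8).

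Relaxations with one variable for each arc and set of commodities have been studied before. Makarychev and Sviridenko [3] bound their gap by a constant that depends on the costs, equal to $2$ for quadratic costs. Beraud-Sudreau *et al.* [4] use them in a branch-and-price algorithm. To the best of our knowledge, no exact polynomial model or algorithm has been published for either of our two cases in this generality. Two problems are closely related, and we now compare them with ours.

The *disjoint shortest paths problem* was introduced by Eilam-Tzoreff [5]. In directed graphs with positive lengths, Bérczi and Kobayashi [6] solved it for two paths. Polynomial algorithms for every fixed number of paths were recently given by Cao, Qi and Wang [7], by Lochet, Ramanujan and Saurabh [8], and by Amiri [9]. The arc-disjoint version is a special case of the PUMF problem with $R=2$: take unit demands and $g_a(l)=w_a(l+\max\{l-1,0\})$, where $w_a$ is the length, and test whether $g^*$ is the sum of the distances. In that problem, all paths are shortest for lengths known in advance. In ours, each path is shortest for lengths that depend on the other paths.

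The *directed Steiner network problem* is the case of pure fixed charges. Feldman and Ruhl [10] solved it for a fixed number of commodities, and Feldmann and Marx [11] showed that its minimal solutions have small width. Theorem 8 extends polynomial solvability to costs that also vary with the load. For concave costs and a common origin, the problem is solved by the send-and-split method of Erickson, Monma and Veinott [12].

We borrow several ideas. Our recursion is in the spirit of [12], and the passage from a recursion to an LP is due to Martin, Rardin and Campbell [13]. Distances were used as coordinates for disjoint shortest paths by Bentert *et al.* [14], and guillotine cuts were applied to that problem in [8]. Dissections that a solution crosses few times go back to Arora [15] and, with metric balls, to Talwar [16]. The main difficulty here is that the coordinates depend on the unknown solution.

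Section 2 shows that neither parameter can be left unbounded. Section 3 presents the model for convex costs and proves it exact. Section 4 treats the non-convex case, and Section 5 treats unbounded marginal growth. Section 6 concludes.

## 2. Problem complexity

In this section, we justify the restrictions on $\kappa$ and $R$.

**Lemma 1.** *Consider the PUMF problem with unit demands.*

*(a) For $\kappa=2$ and unbounded $R$, it is $\mathcal{NP}$-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $n^{o(R/\log R)}$.*

*(b) For every fixed $R>1$ and unbounded $\kappa$, it is $\mathcal{NP}$-hard, and $W[1]$-hard with parameter $\kappa$.*

*Proof.* (a) Let $g_a(l)=l+2|V|\max\{l-1,0\}$ on every arc, so that $R=2|V|+1$. Then $g^*<2|V|$ if and only if the two commodities have arc-disjoint paths. Deciding this is $\mathcal{NP}$-complete [17]. The reduction in [17] builds a graph of size linear in a 3-SAT formula, so the stated running time would be subexponential in the size of the formula. The hypothesis excludes this [18].

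(b) The arc-disjoint paths problem in acyclic graphs is $\mathcal{NP}$-hard [19] and $W[1]$-hard [20]. Take a topological numbering $h$, and give arc $a=(u,v)$ the cost
$$g_a(l)=(h(v)-h(u))\,\big(l+(R-1)\max\{l-1,0\}\big).$$
Then $g^*=\sum_k(h(d_k)-h(o_k))$ if and only if arc-disjoint paths exist. $\square$

From now on, $R$ is rounded up to an integer.

## 3. Problem formulation

### 3.1. The Strong Model and its extension

Let $\lambda\in\mathbb Z^{V\times K}$ have entries $\lambda_{o_k}^k=1$ and $\lambda_{d_k}^k=-1$, and zeros elsewhere. The binary variable $y_a^s$ indicates that arc $a$ is on segment $s$. The binary variable $x_a^{ks}$ indicates that, in addition, commodity $k$ uses $a$. The model SM of [1] is
$$\min\ \sum_{a\in A}\sum_{s\in S_a}\Big(f_a^sy_a^s+c_a^s\sum_{k\in K}\rho_kx_a^{ks}\Big) \tag{2a}$$
subject to, for all relevant indices,
$$\sum_{a\in\delta^+(v)}\sum_{s}x_a^{ks}-\sum_{a\in\delta^-(v)}\sum_{s}x_a^{ks}=\lambda_v^k, \tag{2b}$$
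$$\sum_s y_a^s\le1,\qquad b_a^{s-1}y_a^s\le\sum_k\rho_kx_a^{ks}\le b_a^sy_a^s, \tag{2c}$$
$$x_a^{ks}=0\ \text{ if } b_a^s<\rho_k,\qquad b_a^{s-1}y_a^s\le\sum_k\min(\rho_k,b_a^{s-1})\,x_a^{ks}. \tag{2d}$$
The upper bound in (2c) is omitted if $b_a^s=\infty$.

The LP relaxation of SM can have a gap with two unit demands, however small the marginal growth. Take four node-disjoint arcs $e_{ij}$, $i,j\in\{1,2\}$, with cost $l+\theta\max\{l-1,0\}$, where $\theta>0$. Add free arcs that create an $o_1$–$d_1$ path through each row $(e_{i1},e_{i2})$ and an $o_2$–$d_2$ path through each column $(e_{1j},e_{2j})$. Every $o_1$–$d_1$ path contains a row, and every $o_2$–$d_2$ path contains a column, so $g^*=4+\theta$. Sending half a unit through each row and each column gives an LP solution of cost $4$.

We therefore add variables that describe how a routing is assembled from its arcs. For an arc $a=(u,v)$ and a nonempty set $T\subseteq K$, let $\beta(a,T)\in\mathbb Z^{V\times K}$ have entry $1$ at $(u,k)$ and $-1$ at $(v,k)$ for $k\in T$, and zeros elsewhere.

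Let $\mathcal F$ be a family of nonempty arc sets, called *regions*, with $A\in\mathcal F$, and let $q\ge2\kappa$. A *state* is a pair $(Y,\beta)$ with $Y\in\mathcal F$, $\beta\in\mathbb Z^{V\times K}$ and $\|\beta\|_1\le q$. Its *rank* is $|Y|$, and the *root state* is $(A,\lambda)$. A state $(Y,\beta)$ has two kinds of *rules*.

- A *splitting rule* has two child states $(Y',\beta')$ and $(Y'',\beta'')$, where $Y'$ and $Y''$ are disjoint subsets of $Y$ and $\beta'+\beta''=\beta$. Its cost is zero.
- An *arc rule* is given by a pair $(a,T)$ with $a\in Y$ and $\beta=\beta(a,T)$. It has no children, and its cost is $g_a(\rho(T))$.

Let $\mathcal R(\sigma)$ be the set of rules of state $\sigma$. Let $\gamma_r$ be the cost of rule $r$, and let $n_{r\sigma}$ be the number of its children equal to $\sigma$. We call the following LP the Recursive Model (RM):
$$\min\ \sum_r\gamma_rz_r \tag{3a}$$
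$$\text{s.t.}\quad\sum_{r\in\mathcal R(\sigma)}z_r-\sum_rn_{r\sigma}z_r=\begin{cases}1&\text{if $\sigma$ is the root state,}\\0&\text{for every other state $\sigma$,}\end{cases}\qquad z\ge0. \tag{3b}$$

A *derivation* is a tree obtained from the root state by applying one rule to every state that appears. Its *count vector* records how often each rule is used. The next lemma is the standard fact behind [13]. It uses only that children have smaller rank than their parent.

**Lemma 2.** *The solutions of (3b) are the convex combinations of count vectors of derivations.*

*Proof.* Count vectors satisfy (3b). Conversely, let $z$ satisfy (3b), and put $Z_\sigma=\sum_{r\in\mathcal R(\sigma)}z_r$. Grow a random derivation by choosing, at each occurrence of $\sigma$, rule $r\in\mathcal R(\sigma)$ with probability $z_r/Z_\sigma$. By (3b), every state reached has $Z_\sigma>0$. Since ranks decrease, the process ends and has finitely many outcomes. By (3b) and induction on decreasing rank, the expected number of occurrences of $\sigma$ is $Z_\sigma$, and the expected number of uses of $r\in\mathcal R(\sigma)$ is $z_r$. $\square$

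Let $\mathcal R_a^s$ be the set of arc rules $(a,T)$, over all states, with $b_a^{s-1}<\rho(T)\le b_a^s$. Let $\mathcal R_a^{ks}$ consist of those with $k\in T$. The Extended Model (EM) is SM together with (3b) and
$$y_a^s=\sum_{r\in\mathcal R_a^s}z_r,\qquad x_a^{ks}=\sum_{r\in\mathcal R_a^{ks}}z_r. \tag{4}$$

**Lemma 3.** *Every derivation of RM yields a routing of no greater cost. For the PUMF problem, the LP relaxation of EM has integer vertices and the same value as RM.*

*Proof.* The regions at the leaves of a derivation are disjoint, so its arc rules $(a,T)$ have distinct arcs. Their vectors $\beta(a,T)$ add up to $\lambda$. Hence the arcs with $k\in T$ form a unit flow from $o_k$ to $d_k$, which contains a path. Keeping one such path for each $k$ does not increase the cost.

For the PUMF problem, the vector $(x,y)$ given by (4) is binary, satisfies (2b) and (2c), and has the cost of the derivation. It also satisfies (2d). Indeed, if $b_a^{s-1}<\rho(T)\le b_a^s$, then $\rho_k\le b_a^s$ for $k\in T$, and $\sum_{k\in T}\min(\rho_k,b_a^{s-1})\ge b_a^{s-1}$. By Lemma 2, the LP relaxation of EM is the convex hull of these integer points $(x,y,z)$. $\square$

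It remains to choose $\mathcal F$ and $q$ so that the model is small and some optimal routing has a derivation.

### 3.2. Decomposing an optimal routing

A *decomposition* of a routing is a binary tree of nonempty arc sets. Its root is the set of used arcs, its leaves are single arcs, and every set that is not a leaf is the disjoint union of its two children. Its *width* is the maximum of $\|\beta(F)\|_1$ over its sets $F$, where $\beta(F)=\sum_{a\in F}\beta(a,T_a)$.

A *run* of $P_k$ in $F$ is a maximal nonempty sequence of consecutive arcs of $P_k$ that belong to $F$. The norm $\|\beta(F)\|_1$ is at most twice the total number of runs of the $\kappa$ paths in $F$.

Given positive arc lengths $w$, let $\operatorname{dist}(u,v)$ be the directed distance from $u$ to $v$. A path is *$R$-direct* if each subpath $P[u,v]$ has length at most $R\operatorname{dist}(u,v)$. Such paths are known in geometry as quasi-geodesics; see [21] for their use in covering problems.

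**Lemma 4.** *For a PUMF instance with marginal growth at most $R$, one can compute in polynomial time positive lengths $w$ for which some optimal routing consists of $R$-direct paths.*

*Proof.* By convexity, every marginal cost of arc $a$ lies between the average slopes of $g_a$ on $[0,\rho_{\min}]$ and on $[\rho(K)-\rho_{\min},\rho(K)]$. The second is at most $R$ times the first. This follows from (1) if $\kappa\ge2$, and the two coincide if $\kappa=1$.

Let $M$ be a common denominator of all $f_a^s$ and $c_a^s\rho_k$, and let $\eta=1/(2M|A|\rho(K))$. Routing costs are multiples of $1/M$. Hence a routing that is optimal for the costs $g_a(l)+\eta l$ is also optimal for the original costs. Take such a routing, and put $w_a=\eta+g_a(\rho_{\min})/\rho_{\min}$.

With the other paths fixed, $P_k$ must be a shortest path for the lengths $\eta+m_a(k\mid T_a\setminus\{k\})$, and so must its subpaths. These lengths lie in $[w_a,Rw_a]$, so $P_k$ is $R$-direct. $\square$

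We now define the regions. Put $L=3\kappa^2R$ and $C=121L$. Let $m$ be the least positive integer such that
$$m\ge1+\kappa\big(1+\log_{4/3}(100\kappa mCL)\big), \tag{5}$$
and put $q=4\kappa mC$. Note that $m=O(\kappa\log(2\kappa R))$.

For nodes $u,u'$ and a real number $t$, the set $\{v:\operatorname{dist}(u,v)\le t\}$ is a *ball*, and the set $\{v:\operatorname{dist}(u,v)+\operatorname{dist}(v,u')\le t\}$ is an *ellipse*. A *side* is a union of at most $q$ balls, or the complement of such a union. A node set is *simple* if it is a union of at most $\kappa$ ellipses, intersected with at most $\kappa m$ sides. The family $\mathcal F$ consists of the nonempty sets among the following:

- the set $A$, and every set of at most $\kappa$ arcs;
- for each simple node set, the set of all arcs whose tail lies in it.

There are at most $n^2+1$ distinct balls and $n^3+1$ distinct ellipses. Thus $\mathcal F$, the states and the rules can be enumerated from $G$ and $w$, and their number is
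$$n^{O(\kappa mq)}=n^{O(\kappa^6R\log^2(2\kappa R))}. \tag{6}$$

We will cut the paths at levels that they approach in few places, at every scale. Let $J$ be a disjoint union of compact intervals, and let $\varphi:J\to\mathbb R$. A subset of $J$ is *$\delta$-separated* if any two of its points in the same interval are at least $\delta$ apart. A level $t$ is *thin* if, for every $\delta>0$, every $\delta$-separated subset of $\{\xi\in J:|\varphi(\xi)-t|\le\delta\}$ has at most $C$ points. Taking $\delta$ small shows that $\varphi=t$ then has at most $C$ solutions.

**Lemma 5.** *Let $J$ consist of at most $\kappa$ intervals of total length at most $LD$. Let $\varphi$ be continuous, with $\varphi(\xi')-\varphi(\xi)\le\xi'-\xi$ whenever $\xi\le\xi'$ lie in the same interval. Then all levels outside a set of measure at most $D/10$ are thin.*

*Proof.* For a Borel set $B\subseteq\mathbb R$, let $\nu(B)$ be the length of $\varphi^{-1}(B)$. We use the Hardy–Littlewood maximal inequality [22, Theorem 7.4]. It states that, for $h>0$, the set of $t$ such that $\nu((t-r,t+r))>hr$ for some $r>0$ has measure at most $6\nu(\mathbb R)/h$. For $h=60L$, this is at most $D/10$.

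Let $t$ lie outside that set. Let $\xi<\xi'$ be consecutive points, in one interval, of a $\delta$-separated set on which $|\varphi-t|\le\delta$. We claim that $|\varphi-t|<2\delta$ on a part of $[\xi,\xi']$ of length at least $\delta$. This is clear if the inequality holds on all of $[\xi,\xi']$. Otherwise, $\varphi$ climbs from $t+\delta$ to $t+2\delta$, or from $t-2\delta$ to $t-\delta$, and either climb takes length at least $\delta$.

If the set has $p$ points, it follows that $(p-\kappa)\delta\le\nu((t-2\delta,t+2\delta))\le120L\delta$. Hence $p\le C$. $\square$

**Theorem 6.** *Let $w$ be positive lengths, and let $\mathcal F$ and $q$ be as above. Every routing that consists of $R$-direct paths has a derivation in RM whose arc rules are the pairs $(a,T_a)$ of its used arcs.*

*Proof.* Let $U$ be the set of nodes on the paths. We split $U$ recursively. We then show that each part lies in a simple node set, and that the paths leave it few times.

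*Step 1: coordinates.* Call $\varphi:V\to\mathbb R\cup\{\infty\}$ a *potential* if $\varphi(v)\le\varphi(u)+\operatorname{dist}(u,v)$ for all $u,v$. Following McShane's extension formula [23], let
$$\pi_k(v)=\min\Big\{\frac{w(P_k)}R,\ \min_{u\in P_k}\Big(\frac{w(P_k[o_k,u])}{R}+\operatorname{dist}(u,v)\Big)\Big\}.$$
This is a finite potential. As $P_k$ is $R$-direct, $\pi_k(v)=w(P_k[o_k,v])/R$ for $v\in P_k$. In particular, $\pi_k$ increases strictly along $P_k$.

For an arc $a=(u,v)$, define
$$\mu_a=w_a+\sum_{i\in K}\big(w_a-\pi_i(v)+\pi_i(u)\big).$$
All the summands are nonnegative. Hence $\mu_a\ge w_a$ and $\mu_a\ge|\pi_i(v)-\pi_i(u)|$ for all $i$. Moreover, if node $p$ equals or precedes node $v$ on $P_k$, summing along $P_k[p,v]$ gives
$$\pi_i(p)+\operatorname{dist}(p,v)\le\pi_i(v)+\mu(P_k[p,v]). \tag{7}$$

We view each path as a real interval in which arc $a$ has length $\mu_a$. These $\kappa$ intervals are regarded as disjoint, even where the paths meet. Functions on nodes are interpolated linearly along arcs. A potential then increases at rate at most $1$ wherever it is finite, and each $\pi_i$ changes at rate at most $1$.

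For a nonempty set $X\subseteq U$, let $D(X)$ be the largest of the ranges $\max_X\pi_i-\min_X\pi_i$. Let $J_k(X)$ be the subpath of $P_k$ from its first to its last node in $X$; it is empty if $P_k$ misses $X$. Let $J(X)$ be the disjoint union of these subpaths. Then
$$w(J_k(X))\le R\,D(X),\qquad \mu(J(X))\le L\,D(X). \tag{8}$$
The first bound follows from the values of $\pi_k$ on $P_k$. For the second, telescoping gives
$$\mu(J_k(X))\le(\kappa+1)RD(X)+\kappa D(X)\le3\kappa RD(X).$$

*Step 2: cuts.* We build a binary tree of *cells* with root $U$. A cell $X$ with $D(X)=0$ is a leaf. Any other cell receives a *cut* $(\varphi,t)$, where $\varphi$ is a potential that is finite on $J(X)$, and $t$ is thin for $\varphi$ on $J(X)$. Its children are $X\cap\{\varphi\le t\}$ and $X\cap\{\varphi>t\}$.

The cut $(\varphi,t)$ of a proper ancestor of $X$ is *$k$-active at $X$* if
$$|\varphi(\xi)-t|\le R\,D(X)\quad\text{for some }\xi\in J_k(X).$$
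We maintain the invariant that, for each $k$, at most $m$ cuts are $k$-active at any cell. It holds at the root, and Step 3 verifies it for each new cell.

Let $X$ satisfy the invariant, with $D=D(X)>0$, and put $\delta=D/(100\kappa mC)$. For each $k$ and each $k$-active cut $(\varphi',t')$, take a maximal $\delta$-separated subset of $\{\xi\in J_k(X):|\varphi'(\xi)-t'|\le\delta\}$. Since $t'$ is thin, this subset has at most $C$ points. The closed intervals of radius $2\delta$ in $J_k(X)$ around these points are called *guarded*. In total, there are at most $\kappa mC$ guarded intervals.

Next, we select a set $Q$ of nodes in two ways.

- Along each $J_k(X)$, select the first node, and then every node at $\mu$-distance more than $D/12$ from the last one selected. By (8), this gives at most $\kappa+12L$ nodes.
- For each guarded interval, take the smallest subpath that contains it, and select its first two nodes and its last node. Every other node of this subpath lies at most $4\delta$ after the second one.

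Thus $|Q|\le\kappa+12L+3\kappa mC\le q$. Choose $i$ such that $\pi_i$ has range $D$ on $X$, with minimum $\alpha$, and define the potential
$$\varphi(v)=\min_{p\in Q}\big(\pi_i(p)+\operatorname{dist}(p,v)\big).$$
For every $t$, the sets $\{\varphi\le t\}$ and $\{\varphi>t\}$ are sides. Since $\pi_i$ is a potential, $\varphi\ge\pi_i$. By (7),
$$\varphi\le\pi_i+D/12\ \text{ on }J(X),\qquad\varphi\le\pi_i+4\delta\ \text{ on guarded intervals}. \tag{9}$$
In particular, $\varphi$ varies by at most $8\delta$ on each guarded interval.

We choose $t\in[\alpha+D/3,\alpha+2D/3]$ such that:

(i) $t$ is thin for $\varphi$ on $J(X)$;

(ii) $|\varphi(\xi)-t|>\delta$ for every point $\xi$ of every guarded interval;

(iii) $t$ is not the value of $\varphi$ at a node of $J(X)$.

By (8) and Lemma 5, condition (i) excludes measure at most $D/10$. Condition (ii) excludes at most $10\delta\kappa mC=D/10$, and (iii) excludes finitely many values. As the interval has length $D/3$, such a $t$ exists.

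By (9), a minimizer of $\pi_i$ on $X$ lies in the first child and a maximizer lies in the second. Both children are therefore nonempty, and the tree is finite. Also, $\pi_i\le\alpha+2D/3$ on the first child, and $\pi_i>\alpha+D/4$ on the second. So the range of $\pi_i$ on each child is at most $3D/4$.

*Step 3: the invariant.* Along a branch of the tree, $D$ falls to at most $3/4$ of its value within $\kappa$ steps. Indeed, until this happens, each step brings one more of the $\kappa$ ranges down to that threshold, and ranges never increase.

Suppose that the cuts $(\varphi',t')$ of $X'$ and $(\varphi'',t'')$ of $X''$ are both $k$-active at $X$, where $X'\supsetneq X''\supsetneq X$. Let $\xi',\xi''\in J_k(X)$ be the respective witnesses. We claim that
$$D(X'')<100\kappa mCL\cdot D(X). \tag{10}$$

Otherwise, the number $\delta$ used at $X''$ is at least $L\,D(X)$, and hence at least $R\,D(X)$. The cut $(\varphi',t')$ is $k$-active at $X''$ as well, and $|\varphi'(\xi')-t'|\le\delta$. By maximality of the separated set, $\xi'$ is within $\delta$ of the centre of an interval guarded at $X''$. By (8), $\xi''$ is within $\delta$ of $\xi'$, so it lies in that interval. But $|\varphi''(\xi'')-t''|\le\delta$, contrary to (ii). This proves (10).

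Thus every cut that is $k$-active at $X$, except the oldest, belongs to an ancestor $X''$ that satisfies (10). If $D(X)=0$, there is no such ancestor. Otherwise, an ancestor $j$ levels above $X$ has $D(X'')\ge(4/3)^{\lfloor j/\kappa\rfloor}D(X)$, so (10) forces
$$j<\kappa\big(1+\log_{4/3}(100\kappa mCL)\big).$$
By (5), at most $m$ cuts are $k$-active at $X$.

*Step 4: regions.* For each nonempty $J_k(X)$, with first node $u_k$ and last node $u_k'$, consider the ellipse
$$E_k(X)=\{v:\operatorname{dist}(u_k,v)+\operatorname{dist}(v,u_k')\le w(J_k(X))\}.$$
Their union $E(X)$ contains $X$. By the triangle inequality, it can only shrink when we pass to a child. Let $W(X)$ be the intersection of $E(X)$ with the sides containing $X$ of the cuts of all its proper ancestors. Then $X\subseteq W(X)$, and the sets $W$ of the two children are disjoint subsets of $W(X)$.

We show that $W(X)$ is simple. Let $(\varphi,t)$ be an ancestor's cut that is not $k$-active at $X$ for any $k$. On each nonempty $J_k(X)$, we have $|\varphi-t|>R\,D(X)\ge w(J_k(X))$. By continuity, $\varphi-t$ has the same sign there as on $X$. Let $v\in E_k(X)$.

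- If the sign is negative, then $\varphi(v)\le\varphi(u_k)+w(J_k(X))<t$.
- If the sign is positive, then $\varphi(v)\ge\varphi(u_k')-w(J_k(X))>t$.

So the side that contains $X$ contains all of $E(X)$, and it can be omitted. At most $\kappa m$ sides remain.

*Step 5: width.* Let $F(X)$ be the set of used arcs with tail in $X$. Every run of $P_k$ in $F(X)$, except possibly the last, ends with an arc of $J_k(X)$ from $X$ to $U\setminus X$. The cut $(\varphi,t)$ of some proper ancestor separates the two ends of this arc. By (iii), $\varphi=t$ at an interior point of the arc, and so the cut is $k$-active at $X$.

There are at most $\kappa m$ active cuts, and by (i) each has at most $C$ such points. Hence there are at most $\kappa+\kappa mC$ runs, and $\|\beta(F(X))\|_1\le q$.

*Step 6: the derivation.* Give $F(X)$ the region formed by all arcs with tail in $W(X)$, except that the root gets the region $A$. If $D(X)=0$, each path has at most one node in $X$, and so at most one arc in $F(X)$. We split such a set arbitrarily into single arcs, using each proper subset $F$ as its own region. These subsets have at most $\kappa$ arcs and satisfy $\|\beta(F)\|_1\le2\kappa$.

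Finally, we delete empty sets, and we merge any set that has only one child with that child, keeping the parent's region. The result is a decomposition of width at most $q$. Each set lies in its region, and the regions of two children are disjoint subsets of their parent's region. Labelling each set $F$ by its region and by $\beta(F)$ gives the required derivation. $\square$

We conclude this section with the extension of Theorem 5 of [1].

**Theorem 7.** *Consider a PUMF instance with $\kappa$ commodities and marginal growth at most $R$, in which every arc can carry the total demand. Build EM from the lengths of Lemma 4. Then EM has $n^{O(\kappa^6R\log^2(2\kappa R))}$ variables and constraints in addition to those of SM. All vertices of its LP relaxation are integer, its value is $g^*$, and every optimal vertex yields an optimal routing. For fixed $\kappa$ and $R$, EM can be constructed and solved in polynomial time.*

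*Proof.* The size is given by (6). By Lemma 3, the vertices are integer, and each yields a routing of no greater cost. So the value is at least $g^*$. By Lemma 4 and Theorem 6, some derivation has cost $g^*$. The construction needs only the distances for $w$ and the enumeration of regions, states and rules. $\square$

Note that EM keeps at least one optimal routing, but it may exclude other routings.

## 4. Non-convex case

We now turn to costs with economies of scale. We call $g_a$ *subadditive* if $g_a(l+l')\le g_a(l)+g_a(l')$ whenever $l,l'\ge0$ and $l+l'\le\rho(K)$. Concave functions are subadditive, also with a fixed charge. So is a convex routing cost combined with a sufficiently large fixed charge.

The argument of Lemma 4 does not apply here. Marginal costs may fall to zero, so a commodity may make an arbitrarily long detour along arcs paid for by others. On the other hand, paying twice for an arc never underestimates its cost, so regions are no longer needed.

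We adapt RM accordingly. A state is now a pair $(j,\beta)$ with integer rank $j$, where $1\le j\le|A|$ and $\|\beta\|_1\le38\kappa^2R$. The root state is $(|A|,\lambda)$. A splitting rule of $(j,\beta)$ has children $(j',\beta')$ and $(j'',\beta'')$ with $j'+j''\le j$ and $\beta'+\beta''=\beta$. An arc rule is any pair $(a,T)$ with $\beta=\beta(a,T)$. The costs of the rules are as before. We name the resulting LP (3a)–(3b) RM-n.

**Theorem 8.** *Consider an instance with $\kappa$ commodities, nondecreasing subadditive costs and marginal growth at most $R$, in which every arc can carry the total demand. Then RM-n has size $n^{O(\kappa^2R)}$ and integer vertices, its value is $g^*$, and every optimal vertex yields an optimal routing. In particular, for uncapacitated nondecreasing concave costs, an LP of size $n^{O(\kappa^2)}$ solves the problem.*

*Proof.* The size bound follows by counting the vectors $\beta$, and the vertices are integer by Lemma 2.

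As in Lemma 3, the arc rules of a derivation contain an $o_k$–$d_k$ path for each $k$. An arc may now occur in several rules $(a,T^1),\dots,(a,T^p)$. The commodities routed through it lie in $T^1\cup\dots\cup T^p$. By monotonicity and subadditivity, its cost is at most $\sum_jg_a(\rho(T^j))$. So every derivation yields a routing of no greater cost.

It remains to show that some optimal routing has a decomposition of width at most $38\kappa^2R$. Labelling each set $F$ by $(|F|,\beta(F))$, and the root by $(|A|,\lambda)$, then gives a derivation of cost $g^*$.

*Coordinates.* There are finitely many routings. Hence, for small $\eta>0$, a routing that is optimal for the costs $g_a(l)+\eta l$ is also optimal for the original costs. Fix such a routing. Each $P_i$ is a shortest path for the positive lengths
$$\ell_a^i=\eta+m_a(i\mid T_a\setminus\{i\}).$$
Let $\pi_i(v)$ be the minimum of $\ell^i(P_i)$ and the $\ell^i$-distance from $o_i$ to $v$. Write $\Delta_a\pi_i$ for the change of $\pi_i$ along arc $a$. Then $\Delta_a\pi_i\le\ell_a^i$, with equality on $P_i$. If $a$ lies on $P_k$ but not on $P_i$, condition (1) with $T=T_a\setminus\{k\}$ and $T'=T_a$ gives
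$$\Delta_a\pi_i\le\ell_a^i\le R\,\ell_a^k=R\,\Delta_a\pi_k. \tag{11}$$

Place each node $v$ of the routing at the point $(\pi_i(v))_{i\in K}$ of $\mathbb R^\kappa$, and draw the arcs as line segments. Path $P_k$ becomes a curve along which coordinate $k$ increases strictly.

*Cuts.* Start with a cube that contains all curves in its interior. Suppose that a box $B$ contains two nodes at different points, and that its longest edge has length $D$ and direction $i$. Let $J_k$ be the part of curve $k$ on which coordinate $k$ lies in the corresponding interval of $B$. It is connected and contains all points of the curve in $B$.

Consider levels $t$ that differ from the $i$-th coordinates of all nodes and of the ends of all $J_k$. We count the upward crossings of the hyperplane $\{\pi_i=t\}$ by the curves $J_k$.

- At most one arc of $P_i$ crosses the hyperplane. So arcs of $P_i$ account for at most one crossing for each $k$.
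- By (11), coordinate $i$ increases by at most $RD$ in total on the other arcs of $J_k$. So the number of their upward crossings, summed over $k$ and integrated over $t$, is at most $\kappa RD$.

Hence some level $t$ in the middle third of the longest edge has at most $\kappa+3\kappa R$ upward crossings. Upward and downward crossings alternate along each $J_k$, so the total number of crossings is at most $2(\kappa+3\kappa R)+\kappa\le9\kappa R$. We cut $B$ at this level and continue in both parts. Each cut shortens a longest edge by at least a third, so the process ends.

*Width.* No node lies on the boundary of a box. Each of the $2\kappa$ facets of a box lies in the boundary of the initial cube or in an earlier cut. So the curves meet the boundary of any box at most $18\kappa^2R$ times in total.

Let $F(B)$ be the set of used arcs with tail in $B$. Every run of a path in $F(B)$, except possibly the last, ends with an arc that leaves $B$. There are thus at most $\kappa+18\kappa^2R$ runs, and $\|\beta(F(B))\|_1\le38\kappa^2R$.

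In a final box, all nodes lie at the same point, so each path has at most one node there. We split these sets into single arcs, and remove empty and repeated sets, as in Step 6 of the proof of Theorem 6. This gives the required decomposition. $\square$

## 5. Unbounded marginal growth

Two common situations give unbounded marginal growth. One is a convex cost that approximates a power of the load, combined with demands of very different sizes. The other is a step function, which arises with modular capacities. In both, our models can be used with an arbitrarily small loss.

**Theorem 9.** *Fix $\kappa$, $\Lambda\ge1$ and $\varepsilon\in(0,1]$. Suppose that one of the following holds:*

*(a) every $g_a$ is finite and convex on $[0,\infty)$, with $g_a(2l)\le\Lambda g_a(l)$ for all $l$;*

*(b) every $g_a$ is nondecreasing, with $0<g_a(\rho(K))\le\Lambda g_a(\rho_{\min})$.*

*Then one can construct in polynomial time an LP with integer vertices whose value is within a factor $1+\varepsilon$ of $g^*$. Its optimal vertices yield routings of cost at most $(1+\varepsilon)g^*$.*

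*Proof.* (a) Let $\Theta=\kappa\Lambda/\varepsilon$. Sort the demands increasingly, and start a new group whenever a demand exceeds $\Theta$ times the previous one. If $\rho$ is the smallest demand of a group, its total demand is at most $\kappa\Theta^\kappa\rho$. By convexity, all marginal costs of arc $a$ within the group lie between $g_a(\rho)/\rho$ and $g_a(\kappa\Theta^\kappa\rho)/\rho$. So the group alone has marginal growth at most $\Lambda^{\lceil\log_2(\kappa\Theta^\kappa)\rceil}$, which is a constant.

Take the product of the LPs of Theorem 7 for the groups, and add their objectives. Convex functions that vanish at zero are superadditive, so the value of this LP is at most $g^*$.

Now superpose the routings of the groups. On a used arc, let $l$ be the load of the highest group present. The lower groups add at most $\theta l$, where $\theta=\kappa/\Theta=\varepsilon/\Lambda\le1$. By convexity,
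$$g_a((1+\theta)l)\le(1-\theta)g_a(l)+\theta g_a(2l)\le(1+\varepsilon)g_a(l).$$
Hence the superposed routing costs at most $1+\varepsilon$ times the LP value.

(b) Let $w_a=g_a(\rho_{\min})>0$, and charge each commodity an extra $\varepsilon w_a/\kappa$ for using arc $a$. This raises the cost of any routing by a factor of at most $1+\varepsilon$. Adding a commodity to arc $a$ now costs between $\varepsilon w_a/\kappa$ and $(\Lambda+\varepsilon/\kappa)w_a$.

As in Lemma 4, an optimal routing for the modified costs consists of $R$-direct paths, with $R=\lceil1+\kappa\Lambda/\varepsilon\rceil$. Its original cost is at most $(1+\varepsilon)g^*$. By Theorem 6 and Lemmas 2 and 3, the model RM built from $w$ and $R$, with the original costs, has the required properties. $\square$

## 6. Summary and conclusions

Fortz, Gouveia and Joyce-Moniz [1] gave an exact LP for the PUMF problem with one commodity. We have extended their model to an exact LP of polynomial size for every fixed number of commodities, when arcs can carry the total demand and the marginal growth is bounded. Unless $\mathcal P=\mathcal{NP}$, neither parameter can be left unbounded in a polynomial-time construction. Under the same assumptions, we have given an exact model for subadditive costs, which includes the concave case with no further condition on the growth.

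These results are theoretical. The exponents are large, and for one commodity SM remains far smaller than EM. We have not run computational experiments.

Two questions are left open. The first is whether Theorems 7 and 8 have a common extension to all costs of bounded marginal growth, including networks that mix convex and concave arcs. The second is whether projecting EM for a small family of regions gives inequalities that strengthen SM in practice.
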